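# Infinite-Horizon Safety Under Gaussian Sensor Noise: When Can Feedback Outlast an Open-Loop Backup?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback backup control barrier functions keep an input-constrained system safe for all time when the measurement noise is bounded. We ask what remains possible under white Gaussian noise, for smooth control-affine plants with a compact safe set, a compact convex input set and arbitrary causal controllers. Suppose first that a random, piecewise constant disturbance, however small, acts in all state directions. Then the best probability of staying safe forever equals the best probability of safely reaching a set that one open-loop input keeps safe. For undisturbed plants we isolate one exceptional structure, a *safe fold*: an entire unstable curve that a single input keeps safe. Without safe folds, almost every trajectory that is safe forever has no positive Lyapunov exponent. In that case, if open-loop inputs lose the states near the safe set exponentially fast, then so does every controller, for every smooth sensor and positive noise level. The exception is real. For a planar plant with a sufficiently large input bound, feedback overcomes any open-loop loss rate below the Shannon capacity of the sensor. No plant allows a rate above it.

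*Keywords:* Nonlinear Control, Safety-Critical Control, Output Feedback, Fundamental Limits

## 1. Introduction

Control barrier functions (CBFs) [1] are attractive because their guarantee does not expire. Backup CBFs [2] retain this property under input bounds. In practice the state is measured with noise, and the usual noise model is Gaussian. It is natural to ask whether a guarantee for all time is then available from any controller at all.

Work on safe output feedback divides according to the noise model. With bounded noise, one tightens the safety condition by a bound on the estimation error [3, 4]. Van Wijk et al. [5] combine this idea with backup CBFs for undisturbed plants. They give an open-loop and a closed-loop method, both of which end in a backup set held invariant by output feedback. With stochastic noise, guarantees are typically conditional on an error bound [6], restricted to a finite horizon [7, 8], or pointwise in time [9]. Gaussian *process* noise can push the state out of the safe set directly. Gaussian *sensor* noise acts only through the controller, which may average its data over ever longer windows.

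Related limits are known elsewhere. For linear plants with a freely designed encoder, Matveev and Savkin [10, 11] show that almost sure stabilization is governed by Shannon capacity without disturbances and by zero-error capacity with them. Lalley and Nobel [12] show that homoclinic pairs of orbits prevent consistent denoising under Gaussian noise. Qualitative safety reduces to belief supports in finite partially observed models [13], and is tied to invariant sets under full state information [14]. These results do not treat a nonlinear plant that must stay in a given set using a given sensor.

We prove three results, in which controllers may have unlimited memory.

1. Under a random disturbance in all state directions (Assumption 2), nothing is lost by switching the sensor off after a finite time and committing to an open-loop backup (Theorem 1).
2. For undisturbed plants with no safe fold, feedback cannot sustain an exponentially unstable motion forever, nor slow an exponential open-loop loss to a subexponential one (Theorem 2). This covers every plant whose dynamics are affine in the state, with any smooth sensor.
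3. With safe folds, feedback can overcome exponential open-loop loss. The supremum of the loss rates that can be overcome, over all plants and input bounds, is the capacity of the sensor (Theorem 3).

The main technical step is in Theorem 2. It couples a likelihood comparison with the rescaling of curves introduced by Yomdin [15], used in a way close to Burguet's geometric times [16].

Section 2 fixes notation and Section 3 states the problem. Sections 4 and 5 treat disturbed and undisturbed plants. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Plant and Flows

Consider the system
$$\dot x=f(x)+g(x)u+d,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$
with disturbance $d$, safe set $\mathcal C_S$ and vector-valued measurement function $z$.

**Assumption 1 (Regularity).** The set $\mathcal C_S$ is compact, and $\mathcal U$ is compact and convex. The functions $f,g$ are smooth, with bounded derivatives of every positive order. The function $z$ is smooth and compactly supported.

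This assumption holds throughout. Any smooth $f,g,z$ satisfy it after a modification outside a neighborhood of $\mathcal C_S$, and we fix one such modification.

An *input* is a measurable signal with values in $\mathcal U$. Let $\phi(t,x,u)$ be the flow of (1) for $d=0$, and let $\Phi=\partial_x\phi$. Let $\mathcal L$ bound the Jacobian of $f+gu$ for $u\in\mathcal U$. We use two standard facts.

- On bounded time intervals, the $x$-derivatives of $\phi$ of each positive order are bounded uniformly in $x$ and $u$.
- The set of inputs is weak-* compact. Solutions of (1) depend continuously on the initial state and the input in this topology, locally uniformly in time.

### 2.2. Backup Control Barrier Functions

The backup method [2] accepts a state if a prescribed maneuver takes it safely to a *backup set* $\mathcal C_B\subseteq\mathcal C_S$, where it can be held indefinitely. In the open-loop method of [5], the maneuver ignores measurements, but the holding phase uses them. Our question concerns the holding phase.

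## 3. Problem Formulation

### 3.1. Gaussian Measurements

The controller observes
$$dy=z(x)\,dt+\sigma\,dw,\qquad y(0)=0,\quad\sigma>0,\tag{2}$$
where $w$ is a standard Brownian motion. A *controller* is any progressively measurable map from paths $y$ to inputs. It may also use an independent random seed. Bounds that are uniform over deterministic controllers extend to randomized ones by conditioning on the seed.

The closed loop is defined by Girsanov's theorem [17]. Under a reference law $\mathbb Q$, the initial state $x_0$, the disturbance $d$ and $y$ are independent, and $y/\sigma$ is a standard Brownian motion. The path $y$ determines $u$, and (1) is solved pathwise. Put
$$\Lambda_t=\exp\Big(\frac1{\sigma^2}\int_0^t z(x)^\top dy-\frac1{2\sigma^2}\int_0^t|z(x)|^2ds\Big).\tag{3}$$
The closed-loop law $\mathbb P$ has density $\Lambda_t$ with respect to $\mathbb Q$ on the $\sigma$-field $\mathcal F_t$ generated by $x_0$, $d$ and $y|_{[0,t]}$. Since $z(x(t))$ is Lipschitz in $t$, integration by parts defines (3) for every path. We write $\mathbb P_x$ when $x_0=x$.

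### 3.2. Output Feedback Safety

Let $\mathcal C_S^\beta$ be the closed $\beta$-neighborhood of $\mathcal C_S$, and define
$$\zeta_\beta=\inf\{t\ge0:x(t)\notin\mathcal C_S^\beta\},\qquad \zeta=\zeta_0.$$
For a given law of $x_0$ and $0<T\le\infty$, let $J_T$ be the supremum of $\mathbb P(\zeta\ge T)$ over all controllers.

**Problem Statement.** Determine when $J_\infty>0$, and how the answer is related to what open-loop inputs achieve.

## 4. Case 1: Disturbed Plants

### 4.1. Open-Loop Backup Sets

**Assumption 2 (Disturbance).** The disturbance is constant on each interval $[k\Delta,(k+1)\Delta)$, where $\mathcal L\Delta\le1/3$. Its values are independent and uniform on the ball $|d|\le\bar d$ of $\mathbb R^n$, where $\bar d>0$.

Every piecewise constant signal of this form is called *admissible*.

**Definition 1 (Open-Loop Backup Set).** A closed set $\mathcal C_B$ is an *open-loop backup set* if there is one input under which every trajectory from $\mathcal C_B$, with every admissible disturbance, stays in $\mathcal C_S$ forever. The empty set qualifies.

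A *committing controller* has a fixed time $t_1\in\Delta\mathbb N$ and a finite list of open-loop backup sets. At time $t_1$ it selects a set $\mathcal C_B$ from the list, and it then applies the associated input forever. Let $J_B$ be the supremum of $\mathbb P(\zeta\ge t_1,\ x(t_1)\in\mathcal C_B)$ over committing controllers.

Let $\mathbb P^t$ have density $\Lambda_t$ with respect to $\mathbb Q$. It describes the closed loop in which the sensor is replaced by pure noise after time $t$.

**Lemma 1 (Switching Off the Sensor).** For $E\in\mathcal F_{t+H}$,
$$\mathbb P^t(E)\le\mathbb P(E)^{1/2}\exp\big(\|z\|_\infty^2H/(2\sigma^2)\big).$$

*Proof.* We have $\mathbb P^t(E)=\mathbb E[1_E\Lambda_t/\Lambda_{t+H}]$. Under $\mathbb P$, the ratio is the stochastic exponential of $-\sigma^{-1}\int_t^{t+H}z^\top dw$. Its second moment is therefore at most $\exp(\|z\|_\infty^2H/\sigma^2)$. Apply the Cauchy–Schwarz inequality. ∎

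### 4.2. Optimality of Open-Loop Backups

**Theorem 1 (Open-Loop Backups Are Optimal).** Under Assumptions 1 and 2, for every law of $x_0$,
$$\lim_{T\to\infty}J_T=J_\infty=J_B.$$

*Proof.* Clearly $J_B\le J_\infty\le J_T$. Fix $\eta\in(0,1)$.

*Step 1: one step of the disturbance.* Let $\Psi(d)$ be the state after time $\Delta$, for a given initial state, a given input and a constant $d\in\mathbb R^n$. Then
$$\|\partial_d\Psi-\Delta I\|\le\Delta(\mathrm e^{\mathcal L\Delta}-1)\le\Delta/2.$$
So $\Psi$ is a diffeomorphism of $\mathbb R^n$ whose derivative has singular values in $[\Delta/2,3\Delta/2]$. On the image $\mathcal R$ of the disturbance ball, the density of $\Psi(d)$ varies by a factor of at most $3^n$.

Tile $\mathbb R^n$ by closed cubes of diameter $\eta\bar d\Delta/2$. If $|d|\le(1-\eta)\bar d$, every cube containing $\Psi(d)$ lies in $\mathcal R$. This condition fails with probability at most $n\eta$.

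*Step 2: a finite horizon suffices.* There are finitely many unions of cubes contained in $\mathcal C_S^1$. Take one that is not an open-loop backup set. For each input, some point of it leaves $\mathcal C_S$ under some admissible disturbance. By compactness of the set of inputs, there are $H\in\Delta\mathbb N$ and $b\in(0,1]$ such that, for each input, some such trajectory leaves $\mathcal C_S^b$ by time $H$. Choose $H,b$ valid for all these unions.

Given an input $u$ on $[0,H]$, call a cube *good* if all trajectories from it, with all admissible disturbances, stay in $\mathcal C_S^b$ on $[0,H]$. By the choice of $H$ and $b$, the union $B(u)$ of the good cubes is an open-loop backup set.

A state drawn uniformly from a bad cube leaves $\mathcal C_S$ by time $H$ with probability at least some $\pi_0>0$, independent of the cube and of $u$. Indeed, by Grönwall's inequality, it does so whenever the state and the disturbance values lie within a fixed distance of those of a trajectory that leaves $\mathcal C_S^b$.

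*Step 3: committing.* Take any controller, and let $N=\lfloor T/(\Delta+H)\rfloor\ge1$. For one of the $N$ times $t=j(\Delta+H)$, $0\le j<N$, the event
$$E=\{t\le\zeta<t+\Delta+H\}$$
has $\mathbb P(E)\le1/N$. Lemma 1 gives $\mathbb P^t(E)\le\varepsilon_T$, where $\varepsilon_T\to0$ independently of the controller.

Put $t_1=t+\Delta$ and $\mathcal C_B=B(u|_{[t_1,t_1+H]})$. Under $\mathbb P^t$, the disturbance values after $t$ are independent of $x_0$, of the earlier values and of the whole path $y$. Condition on these three. Steps 1 and 2 give
$$\mathbb P^t(E)\ge3^{-n}\pi_0\big[\mathbb P^t(\zeta\ge t,\ x(t_1)\notin\mathcal C_B)-n\eta\big].$$
Since $\mathbb P^t(\zeta\ge t)=\mathbb P(\zeta\ge t)\ge\mathbb P(\zeta\ge T)$, it follows that
$$\mathbb P^t(\zeta\ge t_1,\ x(t_1)\in\mathcal C_B)\ge\mathbb P(\zeta\ge T)-n\eta-(1+3^n/\pi_0)\varepsilon_T.$$
A committing controller attains the left side. It follows the given controller until $t$, draws the pure noise itself, computes $\mathcal C_B$, and commits at $t_1$. Let $T\to\infty$ and then $\eta\to0$. ∎

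**Corollary 1 (Feasibility Does Not Depend on the Sensor).** Under Assumptions 1 and 2, let the law of $x_0$ give positive mass to every ball in $\mathcal C_S$. Then $J_\infty>0$ if and only if a nonempty open-loop backup set exists. None exists if $\operatorname{div}(f+gu)\ge0$ on $\mathcal C_S\times\mathcal U$.

*Proof.* If no such set exists, then $J_B=0$. If one exists, the set reachable from it at time $\Delta$ contains a ball and is again an open-loop backup set. Its input succeeds with positive probability.

Now suppose that the divergence is nonnegative. Let $R_k\subseteq\mathcal C_S$ be the set reachable at time $k\Delta$ from a nonempty open-loop backup set under its input. The undisturbed image of $R_k$ has at least the volume of $R_k$, and $R_{k+1}$ contains the $\bar d\Delta/2$-neighborhood of that image. By the Brunn–Minkowski inequality, $\operatorname{vol}(R_k)^{1/n}$ grows at least linearly. This contradicts compactness. ∎

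## 5. Case 2: Undisturbed Plants

Now let $d=0$, as in [5]. The controller may learn the state to arbitrary accuracy, and the conclusion of Theorem 1 can fail (Case Study 1).

### 5.1. Leakage and Safe Folds

**Definition 2 (Exponential Leakage).** A class of controllers *leaks exponentially* if there are $\beta,C,\gamma>0$ such that every controller in the class satisfies
$$\int_{\mathbb R^n}\mathbb P_x(\zeta_\beta\ge T)\,dx\le C\mathrm e^{-\gamma T}\quad\text{for all }T>0.$$

For an open-loop input, the integral is the volume of the initial states that it keeps in $\mathcal C_S^\beta$ until time $T$.

**Definition 3 (Safe Fold).** A *safe fold* consists of an input $u:\mathbb R\to\mathcal U$ and a continuous family $\xi(\cdot,s)$, $s\in\mathbb R$, of solutions with this input, such that:

1. $\xi(t,s)\in\mathcal C_S$ for all $t,s\in\mathbb R$;
2. for each $s$, $\xi(t,s)-\xi(t,0)\to0$ exponentially as $t\to-\infty$;
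3. $\xi(0,\cdot)$ is nonconstant and is a locally uniform limit of images of lines, $s\mapsto\phi(t_j,x_j+sv_j,u_j)$.

A safe fold is thus a line that has been stretched and bent so that all of it remains safe under one input. The notion does not involve the sensor.

**Proposition 1 (Plants Without Safe Folds).**

(a) If $f$ and $g$ are affine in $x$, there is no safe fold.

(b) Let $X$ be a compact convex neighborhood of $\mathcal C_S$, and let $\mathbf F=\partial_x(f+gu)$. Suppose that a symmetric matrix $\mathbf P$ with a positive eigenvalue satisfies $\mathbf{PF}+\mathbf F^\top\mathbf P\succ0$ on $X\times\mathcal U$. Then there is no safe fold, and open-loop inputs leak exponentially.

*Proof.* (a) The curve $\xi(0,\cdot)$ would be affine, bounded and nonconstant.

(b) Let $e$ be the difference of two trajectories in $X$ with the same input, and put $v=e^\top\mathbf Pe$. Convexity gives $\dot v\ge\kappa_1|e|^2\ge\kappa_2|v|$, with $\kappa_1,\kappa_2>0$. For two distinct trajectories of a safe fold, $v(-\infty)=0$. Hence $v(0)>0$ and $v$ is unbounded, a contradiction.

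If two trajectories remain in $X$ until $T$ and initially differ by an eigenvector for the positive eigenvalue, their initial distance is $O(\mathrm e^{-\kappa_2T/2})$. Fubini's theorem gives exponential leakage. ∎

The inequality in (b) is a dominance condition of the kind studied in [18].

### 5.2. Open-Loop Flow Bounds

We first find the length of a segment of initial states that is just becoming distinguishable at time $k$.

Fix $c\in(0,1]$ and put $q=\mathrm e^{-c}$. Let $M\ge3$ bound the Lipschitz constants of all flows over times at most one. Choose an integer $p\ge2$ with $2Mq^p\le1/2$. For a curve $\Gamma$ on $[-1,1]$, put
$$N(\Gamma)=\max_{1\le j\le p}\|\Gamma^{(j)}\|_\infty.$$
If $N(\Gamma)\le a\le1$, the chain rule gives $N(\phi(1,\Gamma,u))\le Ma+C_pa^2$. Fix any $a\in(0,1]$ small enough that
$$N(\Gamma)\le a\ \Longrightarrow\ N(\phi(1,\Gamma,u))\le2Ma\quad\text{for all }u.\tag{4}$$

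Given an input $u$ and a unit vector $\omega$, let $\Gamma_{k,r}(s)=\phi(k,x+rs\omega,u)$. Let $\hat r_k(x)$ be the largest $r\le a$ with $N(\Gamma_{k,r})\le a$. Define
$$r_0=a,\qquad r_k=\min\{qr_{k-1},\hat r_k\}.$$
Call $k$ *active* if $r_k<qr_{k-1}$. These quantities depend on the input only through $u|_{[0,k]}$.

**Lemma 2 (Flow Bounds).** Write $x^s=x+s\,r_k(x)\omega$. There is $a_1>0$, and for each $R\ge1$ there is $C_R$, such that for all $x,u,\omega,k$:

(a) $r_{k-1}/(2M)\le r_k\le qr_{k-1}$ for $k\ge1$;

(b) $|\partial_s\phi(t,x^s,u)|\le C_R\mathrm e^{-c(k-t)}$ for $|s|\le R$ and $0\le t\le k+R$;

(c) $C_R^{-1}\le r_k(x^s)/r_k(x)\le C_R$ for $|s|\le R$;

(d) if $k$ is active, then $\max_{|s|\le1}|\phi(k,x^s,u)-\phi(k,x,u)|\ge a_1$.

*Proof.* Multiplying $r$ by $\lambda\le1$ multiplies the norm of the $j$-th derivative by at most $\lambda^j$. By (4), $N(\Gamma_{k,r_{k-1}})\le2Ma$. Since $q\ge1/(2M)$, this proves (a).

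Choose $j$ with $Rq^j\le1/2$, and put $i_0=\max\{k-j,0\}$. For integers $0\le i\le k-j$ we have $Rr_k\le r_i/2$. Hence the derivative in (b) at time $i$ is at most $ar_k/r_i\le aq^{k-i}$. The same bound always holds at $i=0$. Every $t\le k+R$ lies at most $j+R$ after an integer $i\le i_0$. Grönwall's inequality now gives (b).

Passing to a subsegment cannot increase $N$, so $\hat r_i(x+s\omega)\ge\hat r_i(x)-|s|$. Thus $\hat r_i$ and $r_i$ are $1$-Lipschitz in the direction $\omega$. It follows that $r_{i_0}(x^s)/r_{i_0}(x)\in[1/2,3/2]$. At most $j$ applications of (a) give (c).

If $k$ is active, then $r_k=\hat r_k<a$. So $\Gamma=\Gamma_{k,r_k}$ has $N(\Gamma)=a$, while $\|\Gamma^{(p)}\|_\infty\le2Maq^p\le a/2$. The interpolation inequality
$$N(\Gamma)\le\|\Gamma^{(p)}\|_\infty+C_p'\|\Gamma-\Gamma(0)\|_\infty$$
gives (d). ∎

**Lemma 3 (Some Nearby States Exit).** Suppose there is no safe fold. Then there are an integer $H\ge1$ and constants $\beta\in(0,a]$ and $b>0$ with the following property. Put $V(x)=\min\{1,\operatorname{dist}(x,\mathcal C_S^\beta)\}$. For all $x,u,\omega$ and every active $k\ge H$,
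$$\int_{-H}^H\Big[1-\exp\Big(-\int_{k-H}^{k+H}V(\phi(t,x^s,u))\,dt\Big)\Big]ds\ge b.\tag{5}$$

*Proof.* We claim that for some $H$ there is always a pair $(t,s)$, with $|t-k|\le H$ and $|s|\le H$, such that $\phi(t,x^s,u)\notin\mathcal C_S^{1/H}$.

Otherwise, take a counterexample for each $H=j$, and put $\xi_j(t,s)=\phi(k_j+t,x_j^s,u_j)$. These maps take $[-j,j]^2$ into $\mathcal C_S^{1/j}$. By Lemma 2(b), they are uniformly Lipschitz on each compact set. Along a subsequence they converge locally uniformly, and the shifted inputs converge weak-*. By Lemma 2(b) and (d), the limit is a safe fold. This proves the claim.

Let $\beta=\min\{a,1/(2H)\}$. At the pair given by the claim, $V\ge1/(2H)$. The function $V(\phi(t,x^s,u))$ is uniformly Lipschitz in $s$ by Lemma 2(b). It is uniformly Lipschitz in $t$ because $V$ is constant outside a compact set. It therefore exceeds $1/(4H)$ on a rectangle of fixed size, which gives (5). ∎

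### 5.3. Limits of Output Feedback

At an active time, the states in Lemma 3 explain the measurements about as well as the true state does. Each such time should therefore cost a fixed fraction of the survival probability. The next lemma makes this precise.

**Lemma 4 (Cost of Stretching).** Suppose there is no safe fold, and let $x_0$ have density $\rho(x)\propto\mathrm e^{-|x|}$. For every controller, unit vector $\omega$ and integer $T\ge H$,
$$\mathbb P\big(\zeta_\beta\ge T,\ r_T\le a\mathrm e^{-3cT}\big)\le4\mathrm e^{LH}\mathrm e^{-\kappa T}.\tag{6}$$
Here $L=\log(2M)$ and $\kappa=\exp(-C_0(1+\sigma^{-2}))$, with $C_0$ independent of the controller, $\omega$, $T$ and $\sigma$.

*Proof.* We regard every quantity as a function of the initial state $x$ and the path $y$. Changing $x$ with $y$ fixed does not change the input.

*Step 1: a weight.* Put $w=(y-\int z\,dt)/\sigma$, and define
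$$\nu_k=\max_{k-1\le t\le k}|w(t)-w(k-1)|,\qquad\Xi_k=\sum_{i=1}^kq^{k-i}\nu_i.$$
Under $\mathbb P$ the $\nu_k$ are independent and identically distributed. Let $\epsilon=c(1-q)/(1+\log\mathbb E\,\mathrm e^{\nu_1})$. Markov's inequality gives
$$\mathbb P\Big(\epsilon\sum_{k=1}^T\Xi_k>cT\Big)\le\mathrm e^{-T}.\tag{7}$$
For $\alpha\in(0,1]$, to be chosen later, define
$$A_k=\log\frac a{r_k}-ck-\sum_{i=1}^k\min\{\epsilon\Xi_i,L\},\qquad W_k=\exp\Big(-\int_0^kV(x(t))\,dt\Big),$$
$$G_k=\mathrm e^{\alpha A_k}W_k,\qquad D_k=\mathrm e^{\alpha A_k}(W_{k-1}-W_k)\ge0.$$
By Lemma 2(a), $|A_k-A_{k-1}|\le L$. Let $E_k=\{A_k>A_{k-1}\}$. On $E_k$, the time $k$ is active and $\Xi_k\le L/\epsilon$. Since $W_{k-1}\le3W_k$,
$$G_k-G_{k-1}\le3L\alpha\,G_k1_{E_k}-D_k.\tag{8}$$

*Step 2: comparison with nearby states.* For $k\ge H$, put $\bar D_k=\sum_{i=k-H+1}^{k+H}D_i$. We show that
$$\mathbb E[G_k1_{E_k}]\le C_1\,\mathbb E\bar D_k.\tag{9}$$
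In this step, $C$ denotes constants independent of the controller, $k$, $\omega$, $\alpha$ and $\sigma$. The symbol $C_1$ denotes constants of the form $\exp(C(1+\sigma^{-2}))$.

Let $E_k'$ be the part of $E_k$ on which $\nu_{k+1}+\dots+\nu_{k+H}\le2H\,\mathbb E\nu_1$. Independence and Markov's inequality give $\mathbb E[G_k1_{E_k}]\le2\mathbb E[G_k1_{E_k'}]$.

Fix $(x,y)\in E_k'$ and $|s|\le H$. Put
$$\delta(t)=z(\phi(t,x^s,u))-z(\phi(t,x,u)).$$
By Lemma 2(b), $|\delta|+|\dot\delta|\le C\mathrm e^{-c(k-t)}$ almost everywhere on $[0,k+H]$. With $w$ evaluated at $(x,y)$,
$$\log\frac{\Lambda_{k+H}(x^s)}{\Lambda_{k+H}(x)}=\frac1\sigma\int_0^{k+H}\delta^\top dw-\frac1{2\sigma^2}\int_0^{k+H}|\delta|^2dt.$$
Integration by parts on each unit interval bounds the first integral in absolute value by $C(\Xi_k+\nu_{k+1}+\dots+\nu_{k+H})\le C$. Also $|x^s-x|\le H$. Hence $m=\rho\Lambda_{k+H}$ satisfies
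$$m(x)\le C_1m(x^s).\tag{10}$$

The weights are comparable as well. We have
$$\sum_{i\le k}|\Xi_i(x^s)-\Xi_i(x)|\le\frac1{(1-q)\sigma}\int_0^k|\delta|\,dt\le\frac C\sigma.$$
With Lemma 2(c), this gives $|A_k(x^s)-A_k(x)|\le C(1+\sigma^{-1})$. Lemma 2(b) gives $W_k(x)\le W_{k-H}(x)\le CW_{k-H}(x^s)$. Since $|A_i-A_k|\le LH$ for $|i-k|\le H$, we obtain
$$G_k(x)\Big[1-\frac{W_{k+H}(x^s)}{W_{k-H}(x^s)}\Big]\le C_1\bar D_k(x^s).\tag{11}$$

Multiply (10) and (11), integrate over $s$, and use (5). For all $(x,y)$,
$$(mG_k1_{E_k'})(x)\le\frac{C_1}{r_k(x)}\int_{|\ell|\le Hr_k(x)}(m\bar D_k)(x+\ell\omega)\,d\ell.$$
Integrate over $x$ and substitute $x'=x+\ell\omega$. By Lemma 2(c), the kernel is at most $C/r_k(x')$ and vanishes unless $|\ell|\le Cr_k(x')$. Its integral over $\ell$ is therefore bounded, and
$$\int mG_k1_{E_k'}\,dx\le C_1\int m\bar D_k\,dx.$$
Averaging over $y$ under $\mathbb Q$ proves (9).

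*Step 3: summation.* Choose $\alpha\le1$ of the form $\exp(-C(1+\sigma^{-2}))$ so small that $\mu=6HLC_1\alpha\le\mathrm e^{-LH}/2$. Summing (8) and using (9) gives
$$\mathbb EG_T\le\mathbb EG_H+\mu\sum_{i=1}^{T+H}\mathbb ED_i-\sum_{i=H+1}^T\mathbb ED_i.$$
Both $G_H$ and $\sum_{i\le H}D_i$ are at most $\mathrm e^{LH}$, and $\sum_{i=T+1}^{T+H}D_i\le\mathrm e^{LH}G_T$. The terms with $H<i\le T$ have a nonpositive sum. Hence
$$\mathbb EG_T\le\mathrm e^{LH}+\tfrac12+\tfrac12\mathbb EG_T.$$
As $G_T$ is bounded, $\mathbb EG_T\le3\mathrm e^{LH}$.

On the event in (6), $W_T=1$. If the event in (7) does not occur, then also $A_T\ge cT$, so $G_T\ge\mathrm e^{\alpha cT}$. Markov's inequality and (7) prove (6) with $\kappa=\alpha c$. ∎

We can now state the main result for undisturbed plants.

**Theorem 2 (Feedback Cannot Stop Exponential Leakage).** Let Assumption 1 hold, let $d=0$, and suppose there is no safe fold. Then, for every sensor $z$ and every $\sigma>0$:

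(a) For every controller and Lebesgue-almost every $x$, it holds $\mathbb P_x$-almost surely on $\{\zeta=\infty\}$ that
$$\limsup_{t\to\infty}\frac1t\log\|\Phi(t,x,u)\|\le0,$$
where $u$ is the input actually applied.

(b) The class of all controllers leaks exponentially if and only if the class of open-loop inputs does. The rate can then be taken to be $\exp(-C_0(1+\sigma^{-2}))$, with $C_0$ independent of $\sigma$.

*Proof.* (a) By construction, $r_T|\Phi(T,x,u)\omega|\le a$. So $|\Phi\omega|\ge\mathrm e^{3cT}$ implies $r_T\le a\mathrm e^{-3cT}$. By (6) and the Borel–Cantelli lemma, almost surely on $\{\zeta=\infty\}$ this happens for only finitely many integers $T$. Apply this to each coordinate vector and to a sequence $c\to0$. Growth between integer times is bounded by $M$, and $\rho>0$, so (a) follows.

(b) Open-loop inputs are controllers, which gives one direction. Conversely, suppose they leak with constants $\beta_0,C,\gamma$. Take $c=\min\{1,\gamma/(4n)\}$, and take $a$ small enough that also $(M+1)a\le\beta_0$.

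Suppose $\zeta_\beta\ge T$ for an integer $T$. For every direction $\omega$, the applied input keeps the segment $x+[0,r_T]\omega$ within $Ma$ of the true trajectory on $[0,T]$. It therefore keeps the union of these segments in $\mathcal C_S^{\beta_0}$. In polar coordinates, the average of $r_T^n$ over $\omega$ is at most $C'\mathrm e^{-\gamma T}$.

Since $3cn<\gamma$, for all $T$ beyond a fixed threshold at least half of the directions satisfy $r_T\le a\mathrm e^{-3cT}$. Averaging (6) over $\omega$ gives $\mathbb P(\zeta_\beta\ge T)\le8\mathrm e^{LH}\mathrm e^{-\kappa T}$. Finally, $\rho$ is bounded below on $\mathcal C_S^\beta$. Enlarging the constant covers all $T>0$. ∎

**Remark 1 (An Open-Loop Condition Is Always Necessary).** Suppose a controller keeps an undisturbed plant safe forever with positive probability, from an initial law with a density. By Theorem 2, either open-loop inputs do not leak exponentially or a safe fold exists. Neither alternative refers to the sensor.

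### 5.4. Linear Systems

For linear plants, the borderline case of zero exponent can be settled.

**Corollary 2 (Linear Plants).** Let $\dot x=\mathbf Ax+\mathbf Bu$, with $z=\mathbf Cx$ near $\mathcal C_S$. Let $(\mathbf A,\mathbf B)$ be stabilizable and $(\mathbf A,\mathbf C)$ observable. Suppose $0$ is interior to $\mathcal C_S$ and to $\mathcal U$.

(a) If $\mathbf A$ has an eigenvalue with positive real part, the class of all controllers leaks exponentially.

(b) Otherwise, for each $\eta>0$, some controller achieves $\mathbb P_x(\zeta=\infty)\ge1-\eta$ for all $x$ near $0$.

*Proof.* (a) A left eigenvector for the unstable eigenvalue confines the survivors of any input to a slab of exponentially small width. Apply Proposition 1(a) and Theorem 2(b).

(b) We may compute with $z=\mathbf Cx$ everywhere, since this does not change the law of $\zeta$. Let $\mathbf O_T$ be the observability Gramian on $[0,T]$, where $T\ge1$.

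The eigenvalues of $\mathrm e^{\mathbf Ah}$ lie in the closed unit disc for $h>0$. The Cayley–Hamilton theorem therefore gives
$$|\mathrm e^{\mathbf At}v|\le2^n\sum_{j=1}^n|\mathrm e^{\mathbf A(t-jh)}v|.$$
Let $t\in[T,(1+\frac1{2n})T]$. Square the inequality and average over $h\in[T/(2n),T/n]$, for which all $t-jh$ lie in $[0,T]$. Observability on unit intervals then gives
$$|\mathrm e^{\mathbf At}v|^2\le\frac CT\int_0^T|\mathrm e^{\mathbf As}v|^2ds\le\frac{C'}T\,v^\top\mathbf O_Tv.$$

The error $v_T$ of the least-squares estimate of $x_0$ from $[0,T]$ does not depend on the input, and $\mathbb E[v_T^\top\mathbf O_Tv_T]=n\sigma^2$. Recompute this estimate at the times $T_j=(1+\frac1{2n})^jT_0$, and propagate it with the model. Summing over $j$,
$$\mathbb E\sup_{t\ge T_0}|x(t)-\hat x(t)|^2\le C''\sigma^2/T_0.$$

Apply $u=0$ until $T_0$. Afterwards apply the projection of $\mathbf K\hat x$ onto $\mathcal U$, with $\mathbf A+\mathbf{BK}$ Hurwitz. There is $\delta>0$, independent of $T_0$, such that $|x(T_0)|\le\delta$ and $\sup_{t\ge T_0}|x-\hat x|\le\delta$ imply that the input never saturates and the state remains safe. Choose $T_0$ large, and then a small enough neighborhood of $0$. ∎

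### 5.5. The Capacity Threshold

The hypothesis on safe folds in Theorem 2 cannot be dropped. On $\mathbb R^2\setminus\{0\}$, use the polar angle $\theta$ and $I=|x|^2-2$ as coordinates. Near $\mathcal C_S=\{|I|\le1\}$, consider
$$\dot\theta=u_1\sin\theta-u_2\cos\theta,\qquad\dot I=(\gamma-u_1\cos\theta-u_2\sin\theta)I,\qquad z=(\cos\theta,\sin\theta),\tag{12}$$
with $|u|\le\bar u$. The area element is $\frac12\,dI\,d\theta$, so the divergence equals $\gamma$ for every input. Open-loop inputs therefore leak at rate $\gamma$, whatever the value of $\bar u$.

**Theorem 3 (Sharp Capacity Threshold).** Let $d=0$.

(a) Suppose that every open-loop input keeps a volume of at most $C\mathrm e^{-\gamma T}$ in $\mathcal C_S$ until time $T$, for all $T>0$. Suppose that $z(\mathcal C_S)$ lies in a ball of radius $Z>0$, and put $\gamma_*=Z^2/(2\sigma^2)$. If $\gamma>\gamma_*$, every controller satisfies
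$$\int\mathbb P_x(\zeta\ge T)\,dx\le C'\exp\big(-(\sqrt\gamma-\sqrt{\gamma_*})^2T\big).$$

(b) For (12), where $Z=1$, let $0<\gamma<\gamma_*$. If $\bar u$ is large enough, there is a controller for which $\mathbb P_x(\zeta=\infty)\to1$ as $I(0)\to0$, uniformly in $\theta(0)$.

*Proof.* (a) Subtracting a known constant from $z$ does not change the available information, so assume $|z|\le Z$ on $\mathcal C_S$. If $\mathcal C_S$ has zero volume there is nothing to prove. Otherwise let $x_0$ be uniform on it.

Under $\mathbb Q$ the input is independent of $x_0$, so $\mathbb Q(\zeta\ge T)=O(\mathrm e^{-\gamma T})$. For $\alpha>1$, we have $\mathbb E_{\mathbb Q}\Lambda_{T\wedge\zeta}^\alpha\le\mathrm e^{\alpha(\alpha-1)\gamma_*T}$. Hölder's inequality gives
$$\mathbb P(\zeta\ge T)\le C'\exp\big([(\alpha-1)\gamma_*-(1-1/\alpha)\gamma]T\big).$$
Take $\alpha=\sqrt{\gamma/\gamma_*}$.

(b) Let $h>0$ and $\bar u\ge h^{-2}$. The controller repeats the following cycle.

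1. Apply $u=0$ for time $h$. Let $v$ be the increment of $y/\sigma^2$ over this interval, replaced by $0$ if its norm exceeds one.
2. Apply $u=v/h^2$ for time $h^2$.

We may analyze (12) for all $I\in\mathbb R$, since this does not change the law of $\zeta$. In the second phase, let $\psi=\theta-\arg v$. Then $\dot\psi=|u|\sin\psi$, so $\tan(\psi/2)$ is multiplied by $\mathrm e^{|v|}$. This circle map has derivative $(\cosh|v|-\sinh|v|\cos\psi)^{-1}$ at the initial angle $\psi$. Since the divergence is $\gamma$, one cycle changes $\log|I|$ by
$$Y=\gamma(h+h^2)+\log(\cosh|v|-\sinh|v|\cos\psi).$$

Before truncation, $v$ is conditionally Gaussian, with mean $hz/\sigma^2$ and independent components of variance $h/\sigma^2$. By rotational symmetry, the increments $Y$ are independent and identically distributed, with a law that does not depend on $x_0$. The logarithm equals
$$-v^\top z+\tfrac12\big(|v|^2-(v^\top z)^2\big)+O(|v|^3).$$
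The effect of truncation is exponentially small in $1/h$. Hence
$$\mathbb EY=\Big(\gamma-\frac1{2\sigma^2}\Big)h+O(h^{3/2}),$$
which is negative for small $h$.

The partial sums of the increments thus have an almost surely finite supremum. The variation of $\log|I|$ within a cycle is bounded. So $\sup_t\log|I(t)/I(0)|$ is bounded by a finite random variable whose law does not depend on $x_0$. This proves (b). ∎

**Remark 2 (The Plant as an Encoder).** The number $\gamma_*$ is the Shannon capacity of the channel (2) at power $Z^2$. Part (a) is a standard strong-converse argument. The controller in (b) adapts the idea of posterior matching [19, 20]: it keeps stretching the likely angles, which contracts $I$ on average. By Theorem 2, this plant has a safe fold. By Corollary 1, any disturbance satisfying Assumption 2 destroys its infinite-horizon safety.

## 6. Examples

The first two plants are those simulated in [5].

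**Case Study 1 (Double Integrator).** Let $\dot x_1=x_2$, $\dot x_2=u$ and $z=x_1$. Take a compact safe set with $0$ in its interior, and $|u|\le\bar u$. Under a common input, states with different velocities drift apart. So no open-loop input keeps a set of positive area safe forever.

Nevertheless, Corollary 2(b) gives safety for all time with probability arbitrarily close to one, from a small enough initial neighborhood. The leakage here is not exponential, which is the first alternative of Remark 1. Under Assumption 2, every controller fails almost surely, because the divergence is zero.

**Case Study 2 (Spacecraft Rotation).** Consider Euler's equations $\dot x=\mathbf J^{-1}(-x\times\mathbf Jx+u)$, with a bound on the angular velocity $|x|$. Zero torque conserves the rotational energy. Without disturbance, it therefore holds the backup set of [5] with no sensor at all. The divergence is again zero. Under Assumption 2, Corollary 1 shows that every controller eventually violates the bound almost surely, for every finite torque limit and every $\sigma>0$.

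**Case Study 3 (Inverted Pendulum).** Let $\dot x_1=x_2$ and $\dot x_2=\sin x_1-bx_2+u$. Take a compact safe set on which $|x_1|<\pi/2$. Then
$$\mathbf P=\begin{bmatrix}b&1\\1&0\end{bmatrix}\quad\text{gives}\quad\mathbf{PF}+\mathbf F^\top\mathbf P=2\begin{bmatrix}\cos x_1&0\\0&1\end{bmatrix}.$$
Since $\det\mathbf P=-1$, Proposition 1(b) and Theorem 2(b) apply. For any bounded initial density, $J_T$ decays exponentially. This holds with an exact model, no disturbance, any smooth sensor and any finite torque limit.

## 7. Conclusion

Under Gaussian sensor noise, safety for all time requires an open-loop property of the plant. With the disturbance of Assumption 2, that property is the existence of an open-loop backup set, and committing to one attains the optimal probability in the limit. Without disturbance, feedback can overcome exponential leakage only if a safe fold exists, and never at a rate above the capacity of the sensor.

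These are asymptotic statements. The failure rate guaranteed by Theorem 2 is very small for precise sensors. Two questions remain open: the case of zero Lyapunov exponent for nonlinear plants, and whether the behavior in Theorem 3(b) occurs on an open set of undisturbed plants.
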